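# One Activation for All Trajectories? Divergence of In-Context Kernel TD for Every Continuous Kernel, and a Sharp Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Dong, Lin and Cheng construct a transformer whose layers run kernel temporal-difference (TD) learning on a trajectory in the prompt, with the attention activation as the kernel. We ask whether some activation makes this forward pass converge on every trajectory. For discount factors $\gamma$ above an absolute constant, the answer is no. **Every** continuous strictly positive definite kernel diverges on an on-policy trajectory of length $O(1/(1-\gamma))$, drawn from a deterministic domain whose value function lies in the kernel's own reproducing kernel Hilbert space (RKHS).

We then repair the construction with one extra row of memory and the activation $|x|^p+|y|^p-|x-y|^p$. For $p\le c_d(1-\gamma)/3$, where $c_d$ depends only on the state dimension, the repaired transformer converges to the TD fixed point on every trajectory, at every context length. The order $1-\gamma$ is sharp in dimensions $d\ge3$. The proof rests on a maximum principle for kernel interpolation of sparse data at arbitrary nodes.

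## 1 Introduction

In-context reinforcement learning (RL) seeks one network that handles a new task using only a record of interaction with it. He et al. [1] give an explicit network of this kind for policy evaluation. Each two-head layer performs one step of batch kernel TD, and the weights contain no information about the domain. They conclude that domains whose value functions share an RKHS can share the model, and they attribute failures of transfer to a mismatched kernel.

Their theorem identifies the iteration that the transformer runs, but does not say that it converges. Since the construction allows any kernel as its activation, it is natural to ask:

> Is there an activation for which the forward pass converges on every trajectory?

The data are on-policy, so the classical off-policy counterexamples do not decide this. The only imbalance in the prompt is that the trajectory stops. Its last state, which is also the query, supplies a bootstrap target but contributes no update. We show that this one boundary term defeats every continuous kernel, and we determine how rough an activation in a natural family must be to control it.

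**Contributions.**

- **No activation suffices.** Above an absolute discount $\gamma_0<1$, the transformer of [1] can diverge for every continuous strictly positive definite kernel, even one tuned to the discount and context length (Theorem 4.2). Necessarily $\gamma_0\ge4/5$ (Proposition 4.6).
- **A transformer that always converges.** One more row and a rough activation give convergence on all trajectories, without coverage or mixing assumptions. We bound the depth and, for deterministic domains, the value error. The output offset of [1] also disappears (Theorem 4.3).
- **A sharp roughness threshold.** For $d\ge3$, the exponent $p$ must be $O(1-\gamma)$ for the TD fixed point even to exist on all prompts (Theorem 4.4).
- **A sparse maximum principle.** If $p\le c_d/k$, interpolation of data with at most $k$ nonzero values never overshoots, however many nodes there are and wherever they lie (Theorem 4.5).

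## 2 Related Works

**In-context reinforcement learning.** The kernel reading of attention used here comes from Cheng et al. [2]. Wang et al. [3] construct linear transformers that run TD, and [1] extends this to kernels. Xie et al. [4] prove convergence in depth for a softmax transformer with additional memory rows. They assume a finite state space, a trajectory that visits every state, and a contraction condition on the attention weights. Theorem 4.3 uses a different activation and needs none of these assumptions.

**Stability of TD.** Linear TD can diverge off-policy [5] and converges under stationary on-policy sampling [6]. Berthier et al. [7] analyze on-policy kernel TD. Gordon [8] shows that fitted value iteration converges when the regression step is a sup-norm nonexpansion.

Our extra row implements the familiar idea of a target network. The closest result is that of Che et al. [9], who show that target networks stabilize overparameterized TD on complete episodes. They handle truncated trajectories by modifying the value at the final state. Pathwise LSTD [10] similarly removes the last bootstrap. These modifications change the fixed point next to the query. We keep the original TD equations.

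**Kernel interpolation.** Song et al. [11] study kernels whose interpolation operator is always a sup-norm nonexpansion, and give examples on the line. Lin et al. [12] show that standard multivariate kernels lack this property. We observe that a trajectory needs it only for data supported on about $1/(1-\gamma)$ nodes, and we prove that weaker property in every dimension.

The proof follows Maz'ya's idea of establishing positivity of an operator with a Green function as weight [13–15], and it uses a paraproduct decomposition [16]. Our weight vanishes at $k$ arbitrary points, and the resulting bound has constant exactly one.

## 3 Settings

**Reinforcement learning.** We consider Markov reward processes (MRPs) on $\mathcal S\subset\mathbb R^d$ with discount $\gamma\in(0,1)$ and value function $V$. A prompt is a trajectory $(s_0,r_0,\dots,s_{n-1},r_{n-1},s_n)$, and the query is $s_n$. States may repeat.

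A *kernel* $\kappa$ is always continuous, symmetric and strictly positive definite. Its RKHS is $\mathcal H_\kappa$. Kernel TD starts from $v_0=0$ and iterates

$$
v_{\ell+1}=v_\ell+\alpha_\ell\sum_{t<n}b_\ell(t)\,\kappa(s_t,\cdot),\qquad b_\ell(t)=r_t+\gamma v_\ell(s_{t+1})-v_\ell(s_t).\tag{1}
$$

A *TD fixed point* is a function in $\operatorname{span}\{\kappa(s_t,\cdot):t<n\}$ at which the sum in (1) vanishes.

**Transformer.** As in [1], a head maps $Z$ to $W_VZM\,\tilde h(W_KZ,W_QZ)$. The mask $M$ removes the query column as a source, and $[\tilde h(U,U')]_{ij}=\kappa(U_i,U'_j)$. A layer adds the outputs of its heads to $Z$.

Column $t<n$ holds $(s_t,s_{t+1},b(t))$, initially with $b(t)=r_t$. The query column starts as $(s_n,0,0)$. Both heads use the first state block as key, and they use the first and second state blocks, respectively, as query. With $u=\alpha_\ell\sum_tb(t)\kappa(s_t,\cdot)$, the heads add $-u(s_t)$ and $\gamma u(s_{t+1})$ to $b(t)$. We call this the **one-row transformer**. It computes the residuals in (1), so

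$$
b_{\ell+1}=(I-\alpha_\ell A)b_\ell,\qquad A_{tj}=\kappa(s_j,s_t)-\gamma\kappa(s_j,s_{t+1}).\tag{2}
$$

The **two-row transformer** has a second scalar row $b'$, initially zero. Its heads are the same, except that the second head writes to $b'$:

$$
b(t)\leftarrow b(t)-u(s_t),\qquad b'(t)\leftarrow b'(t)+\gamma u(s_{t+1}).\tag{3}
$$

Layers are grouped into blocks of lengths $M_1,M_2,\dots$, and the rows exchange roles after each block. The exchange only moves the single nonzero entry of each $W_V$.

Let $v_\ell$ be the sum of the functions $u$ over the first $\ell$ layers. Then $b+b'$ is the TD residual of $v_\ell$. The output is minus the sum of the two scalar entries of the query column, which equals $v_\ell(s_n)-\gamma v_\ell(0)$.

**Nonlinear activation.** He et al. use $\exp(x^\top y/\delta)$. We also use the covariance of a fractional Brownian field,

$$
\kappa_p(x,y)=|x|^p+|y|^p-|x-y|^p,\qquad 0<p\le1,
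$$

on $\mathbb B=\{x\in\mathbb R^d:0<|x|\le1\}$. The origin is reserved for padding. Since $\kappa_p(\cdot,0)=0$, the output is exactly $v_\ell(s_n)$.

Call a finitely supported signed measure *neutral* if its total mass is zero. By Schoenberg's theorem [17],

$$
-\sum_{x,y}\mu_x\mu_y|x-y|^p>0\quad\text{for every neutral }\mu\ne0.\tag{4}
$$

Placing a compensating mass at the origin shows that $\kappa_p$ is a kernel on $\mathbb B$.

## 4 Convergence of the In-Context Kernel TD Update

**Notation.** Let $S$ be the set of distinct states among $s_0,\dots,s_{n-1}$. Let $K$ be its Gram matrix and $D$ the diagonal matrix of visit counts. The interpolation weights are $w(x)=K^{-1}\kappa(S,x)$, and the kernel interpolant of $f$ is $I_Sf(x)=w(x)^\top f|_S$. Put $w=w(s_n)$ and

$$
P_0=D^{-1}\sum_{t\le n-2}e_{s_t}e_{s_{t+1}}^\top,\qquad q=D^{-1}e_{s_{n-1}},\qquad P=P_0+qw^\top,\qquad B=D(I-\gamma P).
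$$

A bar denotes averaging over the visits to each state. TD fixed points correspond to solutions of $(I-\gamma P)v|_S=\bar r$.

Let $E$ and $F$ have rows $e_{s_t}^\top$ and $(e_{s_t}-\gamma w(s_{t+1}))^\top$. Then $A=FKE^\top$ and $B=E^\top F$, so $A$ and $KB$ have the same nonzero eigenvalues. We call the trajectory *unstable* if one of them has negative real part. Equivalently, $\det(zK^{-1}+B)$ has a zero with $\operatorname{Re}z>0$.

**Feedback through the query.** For complex $|\zeta|<1$, set $h_\zeta=\zeta(I-\zeta P_0)^{-1}q$, and define

$$\Lambda=w^\top h_\gamma.$$

The vector $h_\gamma$ measures how the value at the query propagates back into the context. If the last $m$ context states are each visited once, then $h_\gamma(s_{n-i})=\gamma^i$ for $1\le i\le m$.

**Lemma 4.1.**

(a) $I-\zeta P=(I-\zeta P_0)(I-h_\zeta w^\top)$, and $|h_\zeta|\le h_{|\zeta|}$ entrywise.

(b) For $0<\zeta<1$, we have $0\le h_\zeta\le\zeta$ and $\sum_sD_{ss}h_\zeta(s)\le\zeta/(1-\zeta)$.

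(c) If $\Lambda>1$, the trajectory is unstable. If in addition $\mathcal S$ is connected, then $s_n$ can be moved so that, for some rewards, no TD fixed point exists.

*Proof.* The matrix $P_0$ is nonnegative and $P_0\mathbf 1+q=\mathbf 1$. Part (a) follows by multiplying out and from the Neumann series.

For (b), the inequality $(I-\zeta P_0)\mathbf 1\ge q$ gives $h_\zeta\le\zeta$. Counting arrivals at each state gives $\mathbf 1^\top DP_0\le\mathbf 1^\top D$. Hence
$$(1-\zeta)\mathbf 1^\top Dh_\zeta\le\mathbf 1^\top D(I-\zeta P_0)h_\zeta=\zeta.$$

For (c), part (a) shows that $\det(KB)$ is a positive multiple of $1-\Lambda$. If $\Lambda>1$, there is therefore a negative eigenvalue. The function $x\mapsto w(x)^\top h_\gamma$ is continuous and is at most $\gamma$ on $S$, so it equals $1$ somewhere. With $s_n$ at that point, $I-\gamma P$ is singular, and we choose $\bar r$ outside its range. ∎

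### 4.1 Main Theoretical Results

**Theorem 4.2 (No activation works for the one-row transformer).** There are absolute constants $\gamma_0<1$ and $C$ with the following property. Let $\mathcal S$ contain an arc, let $\kappa$ be any kernel on $\mathcal S$, and let $\gamma>\gamma_0$ and $n\ge C/(1-\gamma)$. Then there is a deterministic MRP with $\|V\|_{\mathcal H_\kappa}=1$, and a trajectory of it of length $n$, on which $\|b_\ell\|\to\infty$ for every choice of $\alpha_\ell\ge0$ with $\sum_\ell\alpha_\ell=\infty$.

Below, $c_d>0$ is a sufficiently small constant depending only on $d$.

**Theorem 4.3 (One transformer for all trajectories).** Let $p\le c_d(1-\gamma)/3$. Consider the two-row transformer with activation $\kappa_p$ and step size $\alpha_\ell=1/(2n)$. Every prompt of length $n$ in $\mathbb B$ has a unique TD fixed point $v_\infty$, and the following hold.

(a) If $M_i\to\infty$, for example $M_i=i$, the output converges to $v_\infty(s_n)$ on every prompt.

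(b) Let $\Delta,\varepsilon\in(0,1)$. With a suitable constant block length, depth
$$
O\!\left(\frac{n\,\Delta^{-p}}{1-\gamma}\log^2\frac{2n}{(1-\gamma)\varepsilon}\right)
$$
gives output within $\varepsilon\max_t|r_t|$ of $v_\infty(s_n)$ on every prompt for which distinct points of $S\cup\{0\}$ are at least $\Delta$ apart.

(c) If the prompt comes from a deterministic MRP, then
$$
|v_\infty(s_n)-V(s_n)|\le\frac{|I_SV(s_n)-V(s_n)|}{1-\gamma}.
$$
If $V\in\mathcal H_{\kappa_p}$, the numerator is at most $\sqrt2\,\|V\|_{\mathcal H_{\kappa_p}}\operatorname{dist}(s_n,S)^{p/2}$.

**Theorem 4.4 (The roughness is needed).** There is an absolute constant $C$ such that, in each of the following cases, some prompt in $\mathbb B$ has no TD fixed point:

(a) $\kappa=\kappa_p$ with $d\ge3$ and $C(1-\gamma)\le p\le1$;

(b) $\kappa(x,y)=\exp(x^\top y/\delta)$, for any $d$, $\delta>0$ and $\gamma$. Here two transitions suffice.

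The main tool for Theorem 4.3 is the following result, proved in Appendix B.

**Theorem 4.5 (Sparse maximum principle).** Let $k\ge1$ and $p\le c_d/k$. For every finite $S\subset\mathbb R^d\setminus\{0\}$ and every $f:S\to\mathbb R$ with at most $k$ nonzero values, the $\kappa_p$-interpolant satisfies
$$\sup_{x\in\mathbb R^d}|I_Sf(x)|\le\max_S|f|.$$
Equivalently, any $k$ of the numbers $|w_s(x)|$ sum to at most $1$.

**Discussion.** Theorem 4.2 shows that a shared RKHS does not guarantee transfer, even with noiseless on-policy data. Neither of our two changes suffices alone. Changing only the activation fails by Theorem 4.2, and adding only the row fails by Theorem 4.4(b).

Together they work, with an exponent $p$ that does not depend on $n$. In deterministic domains, the limiting error is within a factor $1/(1-\gamma)$ of that of an oracle that interpolates the true values of the context states. The depth bound is nearly linear in $n$ whenever $\Delta\ge e^{-1/p}$.

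### 4.2 Proofs

**Proof of Theorem 4.2.** Take $m$, $\Sigma_0$, $\eta$, $L$ and $\gamma_0$ from Lemma A.2. That lemma gives an unstable trajectory pattern on $m$ pairs of states whose differences are nearly uncorrelated. We place the pairs along the arc and show that correlated differences also cause instability.

*Step 1: place the pairs.* Fix distinct points $X=\{x_1,\dots,x_m\}$ on the arc, with Gram matrix $K_X$, and put
$$\sigma(y,y')=\kappa(y,y')-\kappa(y,X)K_X^{-1}\kappa(X,y').$$
The function $\sigma(y,y)$ is continuous and vanishes exactly on $X$. For small $\epsilon>0$, move along the arc from $x_i$ to the first point $y_i$ with $\sigma(y_i,y_i)=\epsilon(\Sigma_0)_{ii}$. Then $y_i\to x_i$ as $\epsilon\to0$.

Along a subsequence, $\Sigma_\epsilon=\epsilon^{-1}[\sigma(y_i,y_j)]$ converges to a matrix $\Sigma$ with the same diagonal as $\Sigma_0$. Writing $Y=\{y_1,\dots,y_m\}$, we also have $H_\epsilon:=\kappa(Y,X)K_X^{-1}\to I$.

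*Step 2: nearly uncorrelated pairs.* Suppose $|\Sigma_{ij}|\le\eta$ for all $i\ne j$. On $S=X\cup Y$, block inversion gives
$$
\epsilon f^\top K^{-1}f=\epsilon f_X^\top K_X^{-1}f_X+(f_Y-H_\epsilon f_X)^\top\Sigma_\epsilon^{-1}(f_Y-H_\epsilon f_X).
$$
Thus $\epsilon K^{-1}$ converges to the matrix $Q_\Sigma$ of Lemma A.2. By that lemma and Hurwitz's theorem, the trajectory described there is unstable for small $\epsilon$.

*Step 3: correlated pairs.* Otherwise $|\Sigma_{ij}|>\eta$ for some $i\ne j$. Then $\beta=\Sigma_{ij}/\Sigma_{jj}$ is bounded away from zero by an absolute constant. For $S=X\cup\{y_j\}$, block inversion gives
$$w(y_i)\to e_{x_i}+\beta(e_{y_j}-e_{x_j}).$$
Let $a\in\{x_j,y_j\}$ be the node with limiting weight $|\beta|$. Visit each node of $S\setminus\{a,x_i\}$ at least $L/(1-\gamma)$ times, and finish with $a,x_i,y_i$. Lemma 4.1(b) gives $h_\gamma\le1/L$ on the repeated nodes, so
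$$\liminf_{\epsilon\to0}\Lambda\ge\gamma+|\beta|(\gamma^2-1/L).$$
After increasing the absolute constants $L$ and $\gamma_0<1$, the right side exceeds $1$. The trajectory is then unstable by Lemma 4.1(c).

In both cases, lengthening the first run of repeated states gives any prescribed $n\ge C/(1-\gamma)$.

*Step 4: build the domain.* The matrix $A$ in (2) is continuous in the states. We may therefore perturb them along the arc to make $s_0,\dots,s_n$ distinct, while keeping an eigenvalue $\lambda$ with $\operatorname{Re}\lambda<0$. Let $\xi$ be an eigenvector, chosen real if $\lambda$ is real. Set
$$V=\sum_{j<n}\operatorname{Re}(\xi_j/\lambda)\,\kappa(s_j,\cdot),$$
and scale $\xi$ so that $\|V\|_{\mathcal H_\kappa}=1$.

Let the transition map $T$ send $s_t$ to $s_{t+1}$ for $t<n$ and fix all other states. The reward $V-\gamma V\circ T$ has value function $V$, and the reward vector of the prompt is $\operatorname{Re}\xi$. Hence $b_\ell=\operatorname{Re}(\zeta_\ell\xi)$, where $\zeta_\ell=\prod_{i<\ell}(1-\alpha_i\lambda)$ has modulus tending to infinity. For nonreal $\lambda$, the vectors $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$ are linearly independent. So $\|b_\ell\|\to\infty$ in either case. ∎

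**Proof of Theorem 4.3.** Put $\theta=(1+\gamma)/2$ and $k=\lceil1/(1-\theta)\rceil\le3/(1-\gamma)$, so that Theorem 4.5 applies. Matrix norms are induced by the sup norm.

*Step 1: the feedback is less than one.* Let $0<\zeta\le\theta$. By Lemma 4.1(b), the entries of $h_\zeta/\zeta$ lie in $[0,1]$ and sum to at most $k$. Thus $\sum_s|w_s|h_\zeta(s)/\zeta$ is at most the sum of the $k$ largest $|w_s|$. Theorem 4.5 and Lemma 4.1(a) give
$$
|w^\top h_\zeta|\le|\zeta|\qquad\text{for all complex }|\zeta|\le\theta.\tag{5}
$$
Also $\|w\|_1\le n$. On this disc we obtain
$$
(I-\zeta P)^{-1}=\Big(I+\frac{h_\zeta w^\top}{1-w^\top h_\zeta}\Big)(I-\zeta P_0)^{-1},\qquad\|(I-\zeta P)^{-1}\|\le2nk^2.
$$
In particular, the TD fixed point exists and is unique. Cauchy's estimate and $\gamma\le\theta^2$ give $\|(\gamma P)^j\|\le2nk^2\theta^j$.

*Step 2: one block.* In (3) we have $u|_S=KD\bar b/(2n)$. Block $i$, followed by the exchange of rows, therefore multiplies $(\bar b,\bar b')$ by
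$$
T_i=\begin{pmatrix}\gamma P(I-G_i)&I\\G_i&0\end{pmatrix},\qquad G_i=\Big(I-\frac{KD}{2n}\Big)^{M_i}.
$$
The matrix $KD$ is self-adjoint in the $D$-weighted inner product and has trace at most $2n$. By Lemma A.4, its eigenvalues are at least $\Delta^p/2$, where $\Delta>0$ is any lower bound on the separation of $S\cup\{0\}$. Hence
$$\|G_i\|\le\sqrt n\,\exp\big(-M_i\Delta^p/(4n)\big).$$

*Step 3: many blocks.* Let $T_*$ be $T_i$ with $G_i$ replaced by $0$, and put $N=6nk^2$. Step 1 gives $\|T_*^j\|\le N\theta^j$, and $\|T_i-T_*\|\le n\|G_i\|$. Expanding the product around $T_*$ yields
$$
\|T_j\cdots T_1\|\le N\prod_{i\le j}\big(\theta+Nn\|G_i\|\big).\tag{6}
$$
At every layer, $(v_\infty-v_\ell)|_S=(I-\gamma P)^{-1}(\bar b+\bar b')$. Within a block, the norm of $(\bar b,\bar b')$ grows by at most a factor depending only on $n$. If $M_i\to\infty$, then (6) tends to zero, which proves (a).

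For (b), a block length of $O(n\Delta^{-p}\log(nk))$ makes every factor in (6) at most $1-(1-\gamma)/4$. Then $O(k\log(nk/\varepsilon))$ blocks suffice.

*Step 4: the value error.* In a deterministic MRP, $V(s_t)=r_t+\gamma V(s_{t+1})$. The error $e=v_\infty-V$ thus satisfies $e|_S=\gamma P_0e|_S+\gamma q\,e(s_n)$, so $e|_S=h_\gamma e(s_n)$. Since $v_\infty(s_n)=w^\top v_\infty|_S$, we get
$$(1-\Lambda)e(s_n)=I_SV(s_n)-V(s_n).$$
By (5), $|\Lambda|\le\gamma$. Finally, $V-I_SV$ is an orthogonal projection of $V$ and vanishes on $S$, while $\|\kappa_p(s_n,\cdot)-\kappa_p(s,\cdot)\|^2=2|s_n-s|^p$. Cauchy–Schwarz completes (c). ∎

**Proof of Theorem 4.4.** By Lemma 4.1(c), it suffices to find a trajectory with $\Lambda>1$.

(a) Take $S$, $J$ and $x$ from Lemma A.3. Visit each node of $S\setminus J$ many times, then each node of $J$ once, and end at $x$. As the number of repetitions grows, $h_\gamma\to0$ outside $J$ by Lemma 4.1(b). Hence
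$$\liminf\Lambda\ge\gamma^{104/p}(1+1/2525).$$
This exceeds $1$ when $p\ge C(1-\gamma)$ and $C$ is large enough.

(b) Take a segment $[s_0,s_2]\subset\mathbb B$ and set $s_1=s_0+\epsilon(s_2-s_0)$. The Schur complement of the kernel at $s_0$ is
$$\sigma(a,a')=e^{a^\top a'/\delta}\big(1-e^{-(a-s_0)^\top(a'-s_0)/\delta}\big).$$
As $\epsilon\to0$, we have $w_{s_1}=\sigma(s_1,s_2)/\sigma(s_1,s_1)\to+\infty$. The first row of $Kw=\kappa(S,s_2)$ gives $w_{s_0}/w_{s_1}\to-1$. Therefore $\Lambda=\gamma w_{s_1}+\gamma^2w_{s_0}\to\infty$. ∎

The restriction to large discounts in Theorem 4.2 cannot be removed.

**Proposition 4.6.** Let $\gamma<4/5$ and $p\le c_d/n$. The one-row transformer with activation $\kappa_p$ and constant step $\alpha=(1-5\gamma/4)/(10n)$ converges to the TD fixed point on every prompt of length $n$ in $\mathbb B$.

*Proof.* For $f\in\mathbb R^S$, put $a_t=|I_Sf(s_t)|$ and $W=\sum_{t<n}a_t^2$. Theorem 4.5 with $k=n$ gives $a_n\le a_j$ for some $j<n$. Use
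$$
\tfrac45a_ta_{t+1}\le\tfrac45a_t^2+\tfrac15a_{t+1}^2\quad(t<j),\qquad\tfrac45a_ta_{t+1}\le\tfrac25(a_t^2+a_{t+1}^2)\quad(t\ge j).
$$
Summing gives $\frac45\sum_{t<n}a_ta_{t+1}\le W$. So $f^\top Bf\ge(1-5\gamma/4)W$, and $B$ is invertible. Cauchy–Schwarz gives
$$(Bf)^\top K(Bf)\le2n(1+\gamma\sqrt2)^2W\le10nW.$$
The error update $f\mapsto f-\alpha KBf$ therefore decreases $f^\top K^{-1}f$ by at least $\alpha(1-5\gamma/4)W$. Summing over layers shows that $W\to0$. ∎

## 5 Limitations

**Worst-case prompts.** The negative results concern particular trajectories. They do not say how often divergence occurs on a benchmark, and we report no experiments. They apply to unnormalized kernel attention as in [1], and do not cover softmax normalization.

**Constants.** We do not determine the best $\gamma_0\in[4/5,1)$, so Theorem 4.2 is not claimed at the value $\gamma=0.9$ used in [1]. Theorem 4.4(b) does apply there. Our $c_d$ depends on the dimension, and we do not determine the threshold for $p$ when $d\le2$.

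**Statistical error.** In a stochastic domain, Theorem 4.3 gives convergence to the empirical TD fixed point, which may fit noise. The value bound in part (c) is for deterministic domains, and its worst-case rate in the distance to the context is slow when $p$ is small.

## 6 Discussion

An activation determines both which value functions the transformer can represent and how strongly the query's value feeds back into itself. Sharing an RKHS addresses only representation.

With one residual row and a large discount, every continuous kernel admits a feedback loop that grows, either directly or through oscillation. A second row reduces convergence to a bound on about $1/(1-\gamma)$ interpolation weights. Within the family $\kappa_p$ in dimensions $d\ge3$, the exponents for which convergence holds on all prompts extend exactly to order $1-\gamma$. It remains open whether $c_d$ can be made independent of the dimension.

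## Appendix A: Construction Lemmas

**Lemma A.1 (An oscillating template).** For $m=2N+1$, consider the sequence of distinct symbols with a final revisit,
$$
x_1,\ y_2,\dots,y_{N+1},\ y_1,\ y_{N+2},\dots,y_m,\ y_1.\tag{7}
$$
Let $B$ be its matrix at $\gamma=1$, so that $(Bf)(s_t)=f(s_t)-f(s_{t+1})$. There are $N$ and $c_2,\dots,c_m>0$ such that the matrix $Q$ of the form
$$(f(y_1)-f(x_1))^2+\sum_{i\ge2}c_if(y_i)^2$$
makes $\det(zQ+B)$ a nonzero polynomial with a root in $\operatorname{Re}z>0$.

*Proof.* Take $c_i=\tau_1/N$ on the first stretch of (7) and $c_i=\tau_2/N$ on the second. Put $\lambda_j=(1+\tau_jz/N)^N$.

The equation $(zQ+B)f=0$ says that $f(s_{t+1})=f(s_t)+z(Qf)(s_t)$. With $\delta=z(f(x_1)-f(y_1))$, it reduces to
$$\lambda_1(f(x_1)+\delta)=f(y_1)=\lambda_2(f(y_1)-\delta).$$
Let $\operatorname{Re}z>0$. Then $f(y_1)=0$ forces $f=0$. Setting $f(y_1)=1$ shows that a nonzero solution exists exactly when
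$$
1+(1-\lambda_2^{-1})(1+1/z)=\lambda_1^{-1}.\tag{8}
$$
This fails for real $z>0$, so the polynomial is nonzero.

As $N\to\infty$, the two sides of (8) converge locally uniformly to
$$\Phi(z)=1+(1-e^{-\tau_2z})(1+1/z)\qquad\text{and}\qquad e^{-\tau_1z}.$$
Choose $\tau_2>0$ with $e^{-\mathrm i\tau_2/2}=(12+5\mathrm i)/13$. Then $\Phi(\mathrm i/2)=(4-7\mathrm i)/13$ has modulus less than $1$, so it equals $e^{-\zeta_0}$ for some $\zeta_0$ with $\operatorname{Re}\zeta_0>0$.

Take $\tau_1=4\pi M$ for an integer $M$, and substitute $z=\mathrm i/2+\zeta/\tau_1$. As $M\to\infty$, the function $\Phi(z)-e^{-\tau_1z}$ tends locally uniformly in $\zeta$ to $e^{-\zeta_0}-e^{-\zeta}$. By Hurwitz's theorem, it has a zero with $\operatorname{Re}z>0$ for some large $M$. Fix this $M$. A second application of Hurwitz's theorem gives a solution of (8) with $\operatorname{Re}z>0$ for large $N$. ∎

**Lemma A.2 (The template is robust).** Put $\Sigma_0=\operatorname{diag}(1,1/c_2,\dots,1/c_m)$. On $X\cup Y=\{x_1,\dots,x_m,y_1,\dots,y_m\}$, let $Q_\Sigma$ be the matrix of the form $(f_Y-f_X)^\top\Sigma^{-1}(f_Y-f_X)$.

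There are absolute constants $\eta>0$, $L$ and $\gamma_0<1$ such that the following holds for $\gamma\in(\gamma_0,1)$ and symmetric $\Sigma$ with $\max_{ij}|(\Sigma-\Sigma_0)_{ij}|\le\eta$. Precede (7) by consecutive runs at $x_2,\dots,x_m$, each of length at least $L/(1-\gamma)$, and let $B$ be the matrix of the resulting trajectory. Then $\Sigma$ is invertible, and $\det(zQ_\Sigma+B)$ is a nonzero polynomial with a root in $\operatorname{Re}z>0$.

*Proof.* A run of length $M$ gives a row of $B$ with diagonal entry $(1-\gamma)M+\gamma\ge L$ and one other entry $-\gamma$. Divide each such row of $zQ_\Sigma+B$ by $(1-\gamma)M+\gamma$. As $(\Sigma,\gamma,L)\to(\Sigma_0,1,\infty)$, these rows tend to coordinate vectors. The determinant therefore converges coefficientwise to the polynomial of Lemma A.1. Apply Hurwitz's theorem. ∎

**Lemma A.3 (Overshoot with $O(1/p)$ nodes).** Let $d\ge3$ and $0<p\le1$. There are finite sets $J\subset S\subset\mathbb B$ and a point $x\in\mathbb B\setminus S$ such that $|J|\le104/p$ and the $\kappa_p$-weights $w_j(x)$, $j\in J$, are equal and sum to at least $1+1/2525$.

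*Proof.* Take an even $m\in[50/p,52/p]$. In $\mathbb R^3$, let $J$ consist of two aligned regular $m$-gons of radius $1$, centered on the vertical axis at heights $\pm1$. Let $F$ be an aligned $m$-gon of radius $50$ at height $0$, and let $x$ be its center. Write $\psi_{AB}$ for the mean of $|a-b|^p$ over $A\times B$.

By symmetry, $\Phi(y)=\psi_{\{y\}F}-\psi_{\{y\}J}$ takes constant values $\Phi_J$ on $J$ and $\Phi_F$ on $F$. By (4), $\Phi_J>\Phi_F$. Jensen's inequality gives
$$\psi_{JF}\le(50^2+2)^{p/2}\le\min\{51^p,\ 50^p+p/50\}.$$

From a point of $J$, the $m-1$ distances within its own polygon have product $m\ge1$. Its squared distances to two opposite vertices of the other polygon have product $(4+4\sin^2\vartheta)(4+4\cos^2\vartheta)\ge32$. The $2m-1$ nonzero distances thus have geometric mean at least $2^{5/8}$. By AM–GM, $\psi_{JJ}\ge2^{5p/8}-1/m$, and likewise $\psi_{FF}\ge1-1/m$. Consequently,
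$$
\Phi(x)-\Phi_J\ge2^{5p/8}-2^{p/2}-\frac p{50}-\frac1m\ge\frac p{25},\qquad\Phi_J-\Phi_F\le2\cdot51^p-2+\frac2m\le101p.
$$

Translate one vertex of $F$ to the origin, rescale into the unit ball, and put $S=(J\cup F)\setminus\{0\}$. Then $(\Phi-\Phi_F)/(\Phi_J-\Phi_F)$ lies in $\operatorname{span}\{\kappa_p(s,\cdot):s\in S\}$ and interpolates $\mathbf 1_J$. Its value at $x$ gives the claimed sum.

Finally, set $w_0=1-\sum_{s\in S}w_s(x)$. By (4), the weights are the unique numbers summing to one for which $|y-x|^p-\sum_{s\in J\cup F}w_s|y-s|^p$ is constant on $J\cup F$. This condition is invariant under the symmetries of the configuration, so the weights on $J$ are equal. ∎

**Lemma A.4 (Conditioning).** If $p\le c_d$ and distinct points of $S\cup\{0\}$ are at least $\Delta$ apart, then $K\succeq\frac12\Delta^pI$ for the kernel $\kappa_p$.

*Proof.* Let $\varphi$ be the autocorrelation of the indicator of a ball of radius $1/2$, normalized by $\varphi(0)=1$. It is positive semidefinite and Lipschitz, and it vanishes for $|z|\ge1$. By scaling,
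$$|z|^p=\beta\int_0^\infty(1-\varphi(z/r))r^{p-1}\,dr,$$
where $1/\beta\le1/p+\operatorname{Lip}(\varphi)/(1-p)\le2/p$. Extend $\mu\in\mathbb R^S$ to a neutral measure by a mass at $0$. Then
$$
\mu^\top K\mu=\beta\int_0^\infty\sum_{x,y}\mu_x\mu_y\,\varphi\Big(\frac{x-y}r\Big)r^{p-1}\,dr\ge\beta\|\mu\|_2^2\int_0^\Delta r^{p-1}\,dr\ge\tfrac12\Delta^p\|\mu\|_2^2.\qquad∎
$$

## Appendix B: The Sparse Maximum Principle

Notation in this appendix is local, and $C$ denotes constants depending only on $d$. Fix a nonempty set $J\subset\mathbb R^d$ with $|J|\le k$, and a point $x\in\mathbb R^d\setminus J$.

By (4), there are unique numbers $\omega_j$ summing to one, and a unique constant $g_\infty$, such that
$$
g(y)=g_\infty-|y-x|^p+\sum_{j\in J}\omega_j|y-j|^p
$$
vanishes on $J$. This is the Green function with pole $x$. Its charge is the neutral measure $c=\delta_x-\sum_j\omega_j\delta_j$. We regard $\mathbb R^d$ as $\mathbb R^d\times\{0\}$ and define $g$ on $\mathbb R^{d+1}$ by the same formula.

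For $\xi\in\mathbb R^d$ and $r>0$, write
$$
\langle z\rangle=(1+|z|^2)^{1/2},\qquad\chi(z,z')=\frac{|z-z'|}{\langle z\rangle\langle z'\rangle}\le2,\qquad z_t=\frac{\xi-t}r,\qquad\Xi_r(\xi)=\sum_j\omega_j\,\chi(z_x,z_j)^{1/2}.
$$

**Lemma B.1 (The Green function is positive).** If $22pk\le1$, then all $\omega_j\ge0$, and
$$g(\xi,r)\ge\frac{r^p\,\Xi_r(\xi)}{3k}.$$

*Proof.* Take $y\in\mathbb R^{d+1}\setminus(J\cup\{x\})$. For $i,j\in J$, put
$$a_i=|x-i|,\quad b_i=|y-i|,\quad\ell=|x-y|,\quad e_j=\min(a_j,b_j),\quad\pi_i=(a_i/b_i)^{1/4},$$
and let $M_{ij}=a_i^p+b_j^p-\ell^p-|i-j|^p$. Since $g(i)=0$, we have $g(y)=\sum_j\omega_jM_{ij}$ for every $i\in J$.

*Step 1: a four-point inequality.* Concavity and $\ell\le a_j+b_j$ give $M_{jj}\ge(1-p)e_j^p$.

For $i\ne j$, let $s\le s'$ be the numbers $a_j,b_i$ in increasing order, and let $t\le t'$ be $a_i,b_j$ in increasing order. Put $z=s/t$. By the triangle inequality, $\ell$ and $|i-j|$ are bounded, in some order, by $a_i+s$ and $b_j+s$. Concavity then gives
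$$-M_{ij}\le2t^p\big((1+z)^p-1\big).$$
In the quadrilateral $x,i,y,j$, we have $t'\le2s'+t$. This gives a cross-ratio comparison of the kind used in [18]:
$$(\pi_j/\pi_i)^4=zs'/t'\ge\min(z,z^2)/3.$$

If $z\ge1$, then $e_j\ge t$ and $(1+z)^p-1\le4pz^{1/4}$. If $z<1$, then $e_j\ge tz$ and $t^p((1+z)^p-1)\le pt^pz\le pe_j^pz^{1/2}$. In both cases,
$$\pi_iM_{ij}\ge-8\cdot3^{1/4}p\,\pi_je_j^p\ge-11p\,\pi_je_j^p.$$
Summing over $i$ gives $\sum_i\pi_iM_{ij}\ge\frac12\pi_je_j^p$. So, provided that all $\omega_j\ge0$,
$$
g(y)\ge\frac12\sum_j\omega_j\frac{\pi_j}{\sum_i\pi_i}\,e_j^p\ge0.\tag{9}
$$

*Step 2: the weights are nonnegative.* We use induction on $|J|$. For $|J|=1$, the only weight is $1$. Otherwise fix $j\in J$, and let $g_x$ and $g_j$ be the Green functions of $J\setminus\{j\}$ with poles $x$ and $j$.

The induction hypothesis and (9) give $g_x(j)\ge0$. Also $g_j(j)>0$, because it equals the left side of (4) for the charge of $g_j$. By uniqueness, $g=g_x-\frac{g_x(j)}{g_j(j)}g_j$. Hence $\omega_j=g_x(j)/g_j(j)\ge0$.

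*Step 3: the lower bound.* For $y=(\xi,r)$, we have $b_i,\ell\ge r$ and $\chi_j:=\chi(z_x,z_j)=a_jr/(b_j\ell)$. Since $a_i/b_i\le2\ell/r$, we get $\pi_j/\sum_i\pi_i\ge k^{-1}(\chi_j/2)^{1/4}$. Since $e_j\ge r\chi_j/2$, we get $e_j^p\ge r^p(\chi_j/2)^{1/4}$. Substituting both bounds into (9) proves the lemma. ∎

**Lemma B.2 (Weighted positivity).** Let $pk\le c_d$. For every neutral $\mu$ on $\mathbb R^d$ and every constant $u_\infty$, the function $u(y)=u_\infty-\sum_s\mu_s|y-s|^p$ satisfies
$$\mu(gu)\ge\tfrac12\,c(u^2).$$

*Proof.*

*Step 1: decompose into scales.* Put $N=d+2$. Let $\varphi$ be the Matérn function with Fourier transform proportional to $(1+|\cdot|^2)^{-N}$ and $\varphi(0)=1$. It is $C^{N+1}$, and $|\nabla^i\varphi(z)|\le Ce^{-|z|/2}$ for $i\le N+1$. The RKHS of $\varphi_r=\varphi(\cdot/r)$ is $H^N(\mathbb R^d)$, with inner product
$$
\langle f,f'\rangle_r=\int\sum_{i=0}^N\lambda_i\,r^{2i}\,\nabla^if\cdot\nabla^if'\ \frac{d\xi}{r^d},
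$$
where the $\lambda_i>0$ depend only on $d$. Define the pointwise quantities
$$|f|_r^2=\sum_{i=0}^N\lambda_ir^{2i}|\nabla^if|^2,\qquad[f]_r^2=\sum_{i=1}^N\lambda_ir^{2i}|\nabla^if|^2.$$

By scaling, $|z|^p=\int_0^\infty(1-\varphi_r(z))\,\nu(dr)$ for a measure $\nu(dr)=\beta r^{p-1}dr$. Taking $|z|=1$ and keeping only $r\le1$ shows that $\beta\le Cp$. Set
$$
u_r=\varphi_r*\mu,\quad g_r=\varphi_r*c,\quad U_r=u_\infty+\int_r^\infty u_\rho\,\nu(d\rho),\quad G_r=g_\infty+\int_r^\infty g_\rho\,\nu(d\rho).
$$
By neutrality, $u_r$ and $g_r$ are uniformly $O(\min(1,1/r))$. These integrals thus converge absolutely, with $U_0=u$ and $G_0=g$.

By Fubini's theorem, up to additive constants,
$$gu=\int(G_ru_r+U_rg_r)\,\nu(dr),\qquad\tfrac12u^2=\int U_ru_r\,\nu(dr).$$
Neutral measures annihilate constants. The reproducing property therefore gives
$$
\mu(gu)-\tfrac12c(u^2)=\int\Big(\langle u_r,G_ru_r\rangle_r+\langle u_r,U_rg_r\rangle_r-\langle g_r,U_ru_r\rangle_r\Big)\nu(dr).
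$$
Apply the Leibniz rule. In the last two inner products, the terms with no derivative on $U_r$ cancel. The integrand is thus at least
$$
\int\big(G_r-C[G_r]_r\big)|u_r|_r^2\,\frac{d\xi}{r^d}\ -\ C\int[U_r]_r\,|u_r|_r\,|g_r|_r\,\frac{d\xi}{r^d}.\tag{10}
$$

*Step 2: the first term is positive.* We have $G_r(\xi)=g_\infty-r^p\sum_j\omega_j(\Psi(z_x)-\Psi(z_j))$, where
$$
\Psi(z)=|z|^p+\int_0^1\varphi_\rho(z)\,\nu(d\rho)=\nu((0,1))+\int_1^\infty(1-\varphi_\rho(z))\,\nu(d\rho).
$$
The second expression gives $|\nabla^i\Psi(z)|\le Cp\langle z\rangle^{p-i}$ for $1\le i\le N+1$. So every partial derivative $\eta$ of $\Psi$ of order $1,\dots,N$ satisfies
$$
|\eta(z)|\le Cp\langle z\rangle^{-1/2},\qquad|\nabla\eta(z)|\le Cp\langle z\rangle^{-3/2}.\tag{11}
$$
The function $\eta=\Psi-\langle\cdot\rangle^p$ also satisfies (11). For $|z|\ge1$, this follows from the first expression for $\Psi$. It extends to $|z|\le1$ because $|\nabla\eta|\le Cp$ there.

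The bounds (11) imply $|\eta(z)-\eta(z')|\le Cp\,\chi(z,z')^{1/2}$. To see this, assume $\langle z\rangle\le\langle z'\rangle$. If $|z-z'|\le\langle z'\rangle/2$, use the mean value theorem. Otherwise $\chi(z,z')\ge1/(2\langle z\rangle)$, and the first bound in (11) suffices.

Averaging with the weights $\omega_j$ gives
$$|G_r(\xi)-g(\xi,r)|+[G_r]_r(\xi)\le Cp\,r^p\,\Xi_r(\xi).$$
By Lemma B.1, if $c_d$ is small enough, then
$$
G_r-C[G_r]_r\ge\frac{r^p\,\Xi_r}{4k}.\tag{12}
$$

*Step 3: localize.* Define
$$
\Theta_r(\xi)=\sum_j\omega_j\min\Big(1,\frac{|x-j|}r\Big)\big(\langle z_x\rangle^{-d-1}+\langle z_j\rangle^{-d-1}\big).
$$
The decay of $\varphi$ and the mean value theorem give $|g_r|_r\le C\Theta_r$.

Since $\langle z'\rangle\le\langle z\rangle(1+|z-z'|)$, we have $\chi(z,z')\ge\frac12\min(1,|z-z'|)\langle z\rangle^{-2}$. It follows that $\Theta_r\le C\,\Xi_r$. Put
$$
X(r)^2=r^{2p}\int\Theta_r\,|u_r|_r^2\,\frac{d\xi}{r^d},\qquad\mathcal X=\int_0^\infty X(r)^2\,\frac{dr}r.
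$$
Here $\mathcal X<\infty$, because $\Theta_r\le2$ and $\langle u_r,u_r\rangle_r=\mu(u_r)=O(\min(1,r^{-2}))$. By (12), the first term of (10) has $\nu$-integral at least $\beta\mathcal X/(Ck)$.

*Step 4: compare scales.* We claim that for $r\le\rho$, $t\in\mathbb R^d$ and $f\in H^N$,
$$
\int\Big\langle\frac{\xi-t}r\Big\rangle^{-d-1}[f]_r^2\,\frac{d\xi}{r^d}\le C\Big(\frac r\rho\Big)^2\int\Big\langle\frac{\xi-t}\rho\Big\rangle^{-d-1}|f|_\rho^2\,\frac{d\xi}{\rho^d}.\tag{13}
$$
For derivatives of order $i\ge d/2+1$, this holds pointwise, because $r^{2i-d}\le(r/\rho)^2\rho^{2i-d}$.

For $1\le i<d/2+1$, we have $N-i>d/2$. Sobolev embedding on a ball gives
$$r^{2i}|\nabla^if(\xi)|^2\le C(r/\rho)^2\rho^{-d}\int_{B(\xi,\rho)}|f|_\rho^2.$$
These terms of (13) now follow from Fubini's theorem and the bound
$$
\int_{B(\xi',\rho)}\Big\langle\frac{\xi-t}r\Big\rangle^{-d-1}\frac{d\xi}{r^d}\le C\Big\langle\frac{\xi'-t}\rho\Big\rangle^{-d-1}.
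$$
For $|\xi'-t|\le2\rho$, this bound holds because the integral over $\mathbb R^d$ is a constant. Otherwise it follows from $|\xi-t|\ge|\xi'-t|/2$.

*Step 5: absorb the second term.* Combining (13) with $\min(1,a/r)\le(\rho/r)\min(1,a/\rho)$ gives
$$\int\Theta_r\,[u_\rho]_r^2\,\frac{d\xi}{r^d}\le C\,\frac r\rho\,\rho^{-2p}X(\rho)^2.$$
Also $[U_r]_r\le\int_r^\infty[u_\rho]_r\,\nu(d\rho)$. By Cauchy–Schwarz, the $\nu$-integral of the subtracted term in (10) is at most
$$
C\beta^2\iint_{r<\rho}\Big(\frac r\rho\Big)^{1/2}X(r)X(\rho)\,\frac{dr}r\,\frac{d\rho}\rho\le C\beta^2\mathcal X.
$$
Altogether,
$$\mu(gu)-\tfrac12c(u^2)\ge\beta\Big(\frac1{Ck}-Cp\Big)\mathcal X,$$
which is nonnegative if $c_d$ is small enough. ∎

**Proof of Theorem 4.5.** Assume $f\ne0$, let $J$ be its support, and let $x\notin J$. The interpolant $u=I_Sf$ has the form in Lemma B.2, with $\mu$ supported on $S\cup\{0\}$.

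On $J$ we have $g=0$, and on the rest of $S\cup\{0\}$ we have $u=0$. Hence $\mu(gu)=0$, and Lemma B.2 gives $c(u^2)\le0$. Since $\omega$ is a probability vector by Lemma B.1,
$$u(x)^2\le\sum_{j\in J}\omega_jf(j)^2\le\max_S f^2.$$
Taking $f=\operatorname{sign}w_s(x)$ on any $k$ nodes, and $f=0$ elsewhere, gives the statement about the weights. ∎
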